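# A Short Proof of the Approximation Bounds for the Generalized TSP in Grid Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean Generalized Traveling Salesman Problem in grid clusters, $n$ points of the plane are grouped by the cells of the unit grid into $k$ clusters, and one looks for a shortest cycle through exactly one point of each cluster. Khachay and Neznakhina extended Arora's scheme to prove that, for $k>4$ and fixed $\varepsilon\in(0,1)$, a $(1+\varepsilon)$-approximate cycle can be found in time $2^{O(k)}k^4(\log k)^{O(1/\varepsilon)}+O(n)$. We give an elementary, self-contained proof of the stronger bound $O(2^kk^2\varepsilon^{-6}+n)$, valid for all $k>4$ and $\varepsilon\in(0,1]$. It uses the pigeonhole principle, the triangle inequality and one recurrence. The same error estimate shows that, for fixed $\varepsilon$, $k=n-o(n)$ and large $n$, it suffices to run Arora's scheme for the ordinary TSP once, on arbitrary representatives of the clusters.

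**Keywords:** generalized TSP, grid clusters, approximation scheme, dynamic programming

## 1 Introduction

The Generalized Traveling Salesman Problem (GTSP) asks for a cheapest cycle that contains one node from each of $k$ given clusters. A solution has to select the nodes as well as order them. When all clusters are singletons, only the ordering remains, and we recover the Traveling Salesman Problem (TSP).

Dynamic programming was applied to the GTSP as early as 1969 [10, 13], following its use for the TSP by Bellman [2] and by Held and Karp [9]. This approach gives exact algorithms with running time $2^{O(k)}n^{O(1)}$; see also Bodlaender and Yamazaki [4].

For clusters formed by the cells of the unit grid, Bhattacharya et al. [3] obtained a polynomial time $(1.5+8\sqrt2+\varepsilon)$-approximation. There are also approximation schemes for related problems with an unrestricted number of regions. They cover disjoint unit disks [7], disjoint regions of comparable size and shape [8], and fat weakly disjoint regions in doubling metrics [5, 6]. All of them rest on a recursive decomposition of the space and a structure theorem for near-optimal tours.

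Khachay and Neznakhina [11] (see also [12]) gave three schemes for grid clusters, with the following running times.

| Result in [11] | Range of $k$ | Time for ratio $1+\varepsilon$ |
|---|---|---|
| Theorem 2 | $k>4$ | $O(k^2(O(1/\varepsilon))^{2k})+O(n)$ |
| Theorem 4 | $k>4$ | $2^{O(k)}k^4(\log k)^{O(1/\varepsilon)}+O(n)$ |
| Theorem 5(2) | $k=n-D\log n$ | $n^{D+3}(\log n)^{O(1/\varepsilon)}$ |

We regard Theorem 4 as their main theorem. Its proof uses well-rounded instances, shifted quadtrees, portals, a structure theorem and an extension of Arora's dynamic program [1]. The proof of their Theorem 2 is shorter, but it relies on a lower bound for spanning trees, which is established in [3] by a long case analysis.

In this paper, we replace both proofs by one argument that depends on none of these tools. We keep one input node in each small subcell and solve the remaining GTSP instance exactly. For $k>4$ and $\varepsilon\in(0,1]$, this gives ratio $1+\varepsilon$ in time $O(2^kk^2\varepsilon^{-6}+n)$.

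The ingredients are known. The subcells come from [11, Section 3.1], the recurrence is the classical one, and the fact that points in five different cells cannot all be close together is Lemma 1 of [3]. The simplification comes from two changes in their use.

(i) On a cycle, the five-cell fact can simply be summed over all positions, so no theorem about trees is needed.

(ii) The recurrence selects the nodes while it orders them. The first scheme of [11] enumerates the selections beforehand, which costs a factor $(O(1/\varepsilon))^{2k}$. Without this factor, the elementary scheme already meets the bound of the quadtree scheme.

Section 2 fixes the notation. Section 3 contains the whole proof of the main theorem. Section 4 is a supplement on $k$ close to $n$, where we recover and improve the third bound of the table. That case contains the ordinary Euclidean TSP, and there, as in [11], Arora's scheme serves as a subroutine. Section 5 concludes.

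## 2 Problem statement

An instance of the Euclidean GTSP in $k$ grid clusters (EGTSP-$k$-GC) consists of disjoint nonempty sets $V_1,\dots,V_k\subset\mathbb R^2$ with $n$ nodes in total. The cluster $V_i$ lies in the cell $[a_i,a_i+1]\times[b_i,b_i+1]$, and the pairs $(a_i,b_i)\in\mathbb Z^2$ are distinct. A *tour* is a cyclic sequence of $k$ nodes, one from each cluster. Its length is the sum of the Euclidean distances between consecutive nodes.

We write $\mathrm{OPT}$ for the least length of a tour. For nonempty subsets $U_i\subseteq V_i$, we write $\mathrm{OPT}(U)$ for the least length of a tour that uses only nodes of these subsets.

As in [11], the partition into clusters is part of the input. Running times count operations on coordinates and distances, including taking integer parts, at unit cost. Logarithms are binary. We take $\varepsilon\in(0,1]$, since a solution for $\varepsilon=1$ also serves for any larger value.

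## 3 A scheme for slowly growing $k$

We first bound the loss caused by discarding nodes, and then describe the scheme.

### 3.1 Accuracy bound

**Lemma 1.** *If $k>4$, then $\mathrm{OPT}\ge k/4$.*

*Proof.* Take five consecutive nodes of a tour. Two of their cells have the same pair $(a_i\bmod 2,\ b_i\bmod 2)$. These cells are distinct, so their indices differ by at least $2$ in some coordinate, and the two nodes are at distance at least $1$. Hence any four consecutive edges have total length at least $1$. Adding these $k$ inequalities counts every edge four times. ∎

**Lemma 2.** *Let $k>4$ and $U_i\subseteq V_i$. Suppose that, for each $i$, every node of $V_i$ is within distance $\delta_i$ of some node of $U_i$. Then*
$$\mathrm{OPT}(U)\le\Bigl(1+\frac8k\sum_{i=1}^k\delta_i\Bigr)\mathrm{OPT}.$$

*Proof.* In an optimal tour, replace the node of each $V_i$ in turn by a nearest node of $U_i$. The $i$-th replacement lengthens two edges by at most $\delta_i$ each. Thus $\mathrm{OPT}(U)\le\mathrm{OPT}+2\sum_i\delta_i$. By Lemma 1, $2\le 8\,\mathrm{OPT}/k$. ∎

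### 3.2 Dynamic programming over the clusters

> **Algorithm 1.** Scheme based on thinning the clusters
>
> **Input:** an instance of the EGTSP-$k$-GC with $k>4$, and $\varepsilon\in(0,1]$.
> **Output:** a tour of length at most $(1+\varepsilon)\mathrm{OPT}$.
>
> 1. Put $t=\lceil12/\varepsilon\rceil$ and divide the cell of each cluster into $t^2$ squares of side $1/t$.
> 2. Assign each node of $V_i$ to one of these squares that contains it. Form $U_i$ by keeping one node from each square that receives any.
> 3. Return a shortest tour for $U_1,\dots,U_k$, computed by recurrence (1) below.

Since $U_i\subseteq V_i$, the output is a tour of the original instance. Lemma 2 applies with $\delta_i=\sqrt2/t$ and bounds the approximation ratio by $1+8\sqrt2/t\le1+\varepsilon$.

To carry out Step 3, let $s\in U_1$, $i\in I\subseteq\{2,\dots,k\}$ and $v\in U_i$. Denote by $F(s,I,v)$ the least length of a path from $s$ to $v$ that consists of $s$ and exactly one node of each $U_j$, $j\in I$. Then $F(s,\{i\},v)=\|s-v\|$. For $|I|>1$, considering the node $u$ that precedes $v$ gives
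$$F(s,I,v)=\min_{j\in I\setminus\{i\},\ u\in U_j}\bigl(F(s,I\setminus\{i\},u)+\|u-v\|\bigr).\tag{1}$$
We compute these values in order of increasing $|I|$. Closing the path, we obtain
$$\mathrm{OPT}(U)=\min_{s,v}\bigl(F(s,\{2,\dots,k\},v)+\|v-s\|\bigr),$$
and tracing back the minimizers yields the tour.

Steps 1 and 2 take one pass over the nodes and an array with $kt^2$ entries, hence time $O(n+kt^2)$. Since $|U_i|\le t^2$, there are at most $t^2\cdot2^k\cdot kt^2$ triples $(s,I,v)$, and each minimum in (1) has at most $kt^2$ terms. So Step 3 takes time $O(2^kk^2t^6)$. As $t\le13/\varepsilon$, this completes the proof of the main result.

**Theorem 1.** *For all $k>4$ and $\varepsilon\in(0,1]$, Algorithm 1 deterministically finds a $(1+\varepsilon)$-approximate solution of the EGTSP-$k$-GC in time*
$$O(2^kk^2\varepsilon^{-6}+n),$$
*where the implied constant is absolute.*

**Corollary 1.** *Let $k>4$ and $\varepsilon\in(0,1]$.*

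1. *Algorithm 1 runs in time $2^{O(k)}k^4(\log k)^{O(1/\varepsilon)}+O(n)$, the bound of [11, Theorem 4].*
2. *It runs in time $O(k^2(O(1/\varepsilon))^{2k})+O(n)$, the bound of [11, Theorem 2].*
3. *For fixed $k$ and $\varepsilon$, its running time is linear. For $k\le c\log n$ with $c$ constant, it is a polynomial time approximation scheme (PTAS) with running time $O(n^c(\log n)^2\varepsilon^{-6}+n)$.*

*Proof.* For the first claim, use $\varepsilon^{-6}\le2^{6/\varepsilon}\le(\log k)^{6/\varepsilon}$. For the second, use $2^k\varepsilon^{-6}\le(\sqrt2/\varepsilon)^{2k}$. The third follows by substitution. ∎

*Remark 1.* The point of these bounds is their linear, additive dependence on $n$. Polynomial time alone needs no approximation. With $U_i=V_i$, recurrence (1) solves the problem exactly in polynomial time whenever $2\le k=O(\log n)$. For any fixed $k$, including $k\le4$, trying all $k$-tuples of nodes solves it exactly in time $O(n^k)$, which meets the bound of [11, Theorem 5(1)].

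*Remark 2.* Corollary 3(2) of [11] states the time $O(n(\log n)^4(\log\log n)^{O(1/\varepsilon)})$ for $k=O(\log n)$. This follows from Theorem 4 of that paper only when the factor $2^{O(k)}$ is $O(n)$; in general, that factor is $n^{O(1)}$. Corollary 1 gives the stated time for $k\le\log n$. For larger multiples of $\log n$, we claim only the polynomial bound above.

## 4 A scheme for fast growing $k$

Every planar TSP instance is, after scaling, an instance of the EGTSP-$k$-GC with $k=n$: it suffices to make all distances exceed $\sqrt2$. Any scheme for $k$ close to $n$ is therefore also a scheme for the Euclidean TSP. In this section only, we use the following published result.

**Theorem 2** (Arora [1], derandomized version). *For $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximate TSP tour through $k>4$ points of the Euclidean plane can be found in time $k^3(\log k)^{O(1/\varepsilon)}$.*

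In [11], this scheme is run on every selection of one node per cluster. Lemma 2 shows that when $n-k$ is a small fraction of $k$, any one selection will do. We keep the enumeration of [11] only as a fallback.

> **Algorithm 2.** Scheme based on arbitrary representatives
>
> **Input:** an instance of the EGTSP-$k$-GC with $k>4$, and $\varepsilon\in(0,1]$.
> **Output:** a tour of length at most $(1+\varepsilon)\mathrm{OPT}$.
>
> 1. If $n-k\le\varepsilon k/36$, select any node from each cluster and return the tour given by Theorem 2 with accuracy $\varepsilon/3$.
> 2. Otherwise, apply Theorem 2 with accuracy $\varepsilon$ to every selection and return the shortest tour found.

In Step 1, let $U_i$ consist of the node selected from $V_i$. Apply Lemma 2 with $\delta_i=0$ for singleton clusters and $\delta_i=\sqrt2$ for the others, of which there are at most $n-k$. The approximation ratio is at most
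$$\Bigl(1+\frac\varepsilon3\Bigr)\Bigl(1+\frac{8\sqrt2\,(n-k)}k\Bigr)\le\Bigl(1+\frac\varepsilon3\Bigr)^2\le1+\varepsilon.$$
In Step 2, one of the selections is that of an optimal tour, so the ratio is again at most $1+\varepsilon$. The number of selections is $\prod_i|V_i|\le\prod_i2^{|V_i|-1}=2^{n-k}$. We arrive at the following statement.

**Theorem 3.** *For $k>4$ and $\varepsilon\in(0,1]$, Algorithm 2 finds a $(1+\varepsilon)$-approximate solution of the EGTSP-$k$-GC in time $2^{n-k}k^3(\log k)^{O(1/\varepsilon)}$. If $n-k\le\varepsilon k/36$, the time is $k^3(\log k)^{O(1/\varepsilon)}$.*

**Corollary 2.** *Let $k>4$ and $\varepsilon\in(0,1]$.*

1. *If $k\ge n-D\log n$, Algorithm 2 runs in time $n^{D+3}(\log n)^{O(1/\varepsilon)}$, the bound of [11, Theorem 5(2)].*
2. *If $\varepsilon$ is fixed and $k=n-o(n)$, then Step 1 applies for all sufficiently large $n$, and the time is $n^3(\log n)^{O(1/\varepsilon)}$.*

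## 5 Conclusion

A tour through $k>4$ grid clusters has average edge length at least $1/4$. Moving its nodes by $O(\varepsilon)$ on average therefore costs only a factor $1+O(\varepsilon)$. Moving every node a little gives Theorem 1, and with it both bounds of Khachay and Neznakhina for slowly growing $k$. Moving a small fraction of the nodes anywhere within their cells reduces the case $k=n-o(n)$ to a single TSP instance.

The argument does not give polynomial time for intermediate values such as $k=\sqrt n$. We do not know whether that range can be treated as simply, without decompositions of the kind used in [5–8].
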